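# The Price of Local Optimality in Multiple Module Design - Sharp Bounds for KKT Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multiple Modular Design (MMD) asks for $p$ standard modules that cover a nonnegative demand matrix at least cost. Local methods for Evans' continuous model of MMD stop at KKT points, and this work determines how far from optimal such points can be. We show that every KKT point costs no more than the best single-module design. It is therefore within a factor $\min(p,q)$ of the optimum when the demand matrix has rank $q$. This factor cannot be lowered. For all $p,q\ge 2$, we construct a matrix of rank $q$ that $q$ modules meet exactly, but whose $p$-module problem has at least $2^{\lfloor p/2\rfloor-1}$ strict local minima, each costing nearly $q$ times as much as the exact design. Thus no number of extra modules improves the guarantee, even for rank two. If the KKT inequalities for the zero variables are omitted, the worst ratio grows by a further factor $(1/4+o(1))p$ as $p\to\infty$.

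## 1. Introduction

A machine tool builder who assembles every order from a few standard modules saves design effort, but may deliver functions that nobody ordered. Choosing the modules to minimize this over-supply is a nonconvex problem. A designer will usually improve a trial design until no small change helps, and then needs to know what may have been lost by stopping there.

A small example shows that the loss is real. Suppose that three customers require spindles, motors and tool supports in the quantities $(1,2,3)$, $(2,3,4)$ and $(3,4,5)$. The modules $(1,2,3)$ and $(1,1,1)$ fill these orders exactly, with 27 units in all. The modules $(5/3,2,3)$ and $(2,3,4)$ fill them with $85/3$ units. Although the second design is wasteful, no nearby design is cheaper.

The questions are how large this loss can be, whether additional modules remove it, and how many such designs there can be.

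Evans [6, 7] introduced the single and multiple module problems. Charnes and Kirby [3] and Passy [11] solve the single module problem through convex and geometric programming, and Shaftel and Thompson [12] give a simplex-like algorithm for it. The extension to several modules in [13] is, however, a heuristic.

Zhu, Birge and Zhang [15] develop the Extended Simplex-like Method (ESM), which under a nondegeneracy condition descends until it reaches a KKT point. They also suggest that an optimum can in principle be found by enumerating KKT points. Leplat, Nesterov, Gillis and Glineur [9] use the same program to compute exact nonnegative matrix factorizations and prove a rate of convergence to stationarity. Neither work bounds the cost of an arbitrary KKT point, and we know of no earlier bound.

The closest negative results concern other objectives. R. Y. Zhang [14] shows that least-squares factorization with nonnegative factors can have spurious local minima however large the inner dimension is, already for a target of rank two. His fully observed example, like ours, uses blocks of unequal size; however, his minima are created by the sign constraints and lie on the boundary of the orthant. O'Carroll, Srinivas and Vijayaraghavan [10] construct spurious minima for the factored Max-Cut relaxation with rank up to half the dimension.

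In this paper, we study the continuous MMD problem with a fixed number $p$ of modules. We first prove that no KKT point is worse than the best single module. This gives ESM a guarantee of $\min(p,\operatorname{rank}R)$ whenever it stops at a KKT point, where $R$ is the demand matrix. The guarantee depends neither on the starting design nor on the size of $R$.

We then show that the guarantee is sharp, even for strict local minima with positive factors and for demands that can be met exactly. For instance, for each $n\ge4$ there is a rank-two matrix with $n$ columns and fewer than $3n/2$ rows whose problem with $n-2$ modules has at least $2^{\lfloor n/2\rfloor-2}$ local minima of nearly twice the optimal cost. The appendix treats the weaker first-order system displayed in Section 3 of [15].

## 2. Problem Formulation

We use the following notation.

$R=\{r_{ij}\}_{m\times n}$ = the nonnegative demand matrix, with no zero row or column;

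$X=\{x_{ik}\}_{m\times p}$ = the amounts of the functions in the modules;

$Y=\{y_{kj}\}_{p\times n}$ = the amounts of the modules used for the demand types;

$S=\{s_{ij}\}=XY$ = the supply matrix;

$|Z|$ = the sum of the entries of a matrix or vector $Z$;

$\mathbf 1$ = the vector of ones.

Inequalities between arrays are entrywise. As in [15], unit costs and customer counts are absorbed into $R$, and the fixed design costs are omitted. The problem is

$$\text{(TP)}\qquad \text{Minimize } |XY| \quad\text{subject to } XY\ge R,\quad X,Y\ge 0 .$$

Its optimal value is denoted by $z_p$. ESM also works with the problem

$$\text{(TPP)}\qquad \text{Minimize } |S| \quad\text{subject to } S\ge R,\quad \operatorname{rank}S\le p ,$$

whose value we denote by $\hat z_p$. Since nonnegative rank can exceed rank [4], we do not identify the two problems. We use only $|R|\le\hat z_p\le z_p$.

**Definition 1** *A feasible $(X,Y)$ is a KKT point of (TP) if there is a matrix $\Lambda=\{\lambda_{ij}\}\ge0$ such that, with $W=\mathbf 1\mathbf 1^T-\Lambda$,*

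$$\lambda_{ij}(s_{ij}-r_{ij})=0\quad\forall (i,j), \tag{2.1}$$

$$x_{ik}(WY^T)_{ik}=0,\qquad y_{kj}(X^TW)_{kj}=0\quad\forall (i,j,k), \tag{2.2}$$

$$WY^T\ge0,\qquad X^TW\ge0. \tag{2.3}$$

*A feasible $S$ is a KKT point of (TPP) if some $\Lambda\ge 0$ satisfies (2.1), $WS^T=0$ and $S^TW=0$.*

Raising all variables of (TP) increases every constraint function to first order. Hence the Mangasarian-Fromovitz qualification holds, and every local minimum of (TP) is a KKT point.

Modules can be rescaled and reordered without changing the supply, so we define strictness, and count minima, in terms of $S$.

**Definition 2** *A trap is a strict local minimum $S$ of (TPP) that has a factorization $S=XY$ with $p$ modules and $X,Y>0$.*

Such a pair $(X,Y)$ is a local minimum of (TP), and every nearby feasible design with a different supply matrix costs strictly more.

## 3. Structural Analysis

In this section, we bound the cost of a KKT point. We begin with two standard tools. The first is weak duality for the single module geometric program [11].

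**Lemma 1** *Let $\pi$ be a probability distribution on the cells with $r_{ij}>0$, with marginals $\mu$ and $\nu$. Then*

$$\log z_1\ \ge\ \mathbb E_\pi\log\frac{r_{ij}}{\mu_i\nu_j}.$$

*Proof:* Let $uv^T\ge R$ with $u,v\ge0$. Jensen's inequality gives $\mathbb E_\pi\log(u_i/\mu_i)\le\log|u|$ and $\mathbb E_\pi\log(v_j/\nu_j)\le\log|v|$. Add these and use $u_iv_j\ge r_{ij}$. $\diamond$

The second is Auerbach's maximum determinant argument, also known through barycentric spanners [1].

**Lemma 2** *If $S\ge R$ and $S$ has rank $k$, then $z_1\le k|S|$.*

*Proof:* Scale the columns of $S$ to have sum one. Choose $k$ of them whose determinant, in a basis of the column space, is largest in absolute value, and let $u$ be their sum. By Cramer's rule, every scaled column is a combination of the chosen ones with coefficients in $[-1,1]$, and so is at most $u$. If $v$ lists the column sums of $S$, then $uv^T\ge S$ and $|uv^T|=k|S|$. $\diamond$

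The next proof turns the multipliers of any $p$-module KKT point into a dual solution of the single module problem.

**Theorem 1** *The supply matrix $S$ of any KKT point of (TP) or (TPP) satisfies*

$$|S|\ \le\ z_1\ \le\ \min(p,\operatorname{rank}R)\,\hat z_p\ \le\ \min(p,\operatorname{rank}R)\,z_p .$$

*Proof:* Put

$$w=|S|,\qquad \mu=S\mathbf 1/w,\qquad \nu=S^T\mathbf 1/w,\qquad \sigma_{ij}=\frac{s_{ij}}{w\mu_i\nu_j}.$$

In both problems the diagonals of $WS^T$ and $S^TW$ vanish; for (TP) this follows from (2.2). Therefore $\pi_{ij}=\lambda_{ij}s_{ij}/w$ is a probability distribution with marginals $\mu$ and $\nu$. By (2.1), $r_{ij}=s_{ij}>0$ on its support. Lemma 1 gives

$$\log(w/z_1)\ \le\ -\mathbb E_\pi\log\sigma_{ij}. \tag{3.1}$$

In both problems we also have $WS^T\ge0$; for (TP) this follows from (2.3) and $X\ge0$. Multiplying by $\mathbf 1/w$ gives $\Lambda\nu\le\mathbf 1$. Hence

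$$\mathbb E_\pi[1/\sigma_{ij}]\ \le\ \mu^T\Lambda\nu\ \le\ 1 .$$

By Jensen's inequality, the right side of (3.1) is at most zero, so $w\le z_1$. The second inequality of the theorem follows by applying Lemma 2 to $R$ and to an optimal solution of (TPP). $\diamond$

The passage from a first-order bound on an expected ratio to a bound on an expected logarithm is familiar from log-optimal investment [2].

Theorem 1 shows that every KKT point is optimal when $p=1$ or $\operatorname{rank}R=1$. In the next section we consider all remaining values of $p$ and of the rank.

## 4. Construction

We first rewrite (TPP) so that each additional module becomes one more vector in $\mathbb R^q$. We then take a wasteful single-module design and attach small demands that occupy all the other modules.

We use two results on smooth nonlinear programs [8]. A KKT point satisfies the *second-order condition* if the Hessian of the Lagrangian is positive definite on the subspace annihilated by the gradients of the equalities and of the inequalities with positive multipliers. Such a point is a strict local minimum. We call the point *regular* if, in addition, the active gradients are independent and all active inequalities have positive multipliers. Under a small smooth perturbation of the data, a regular point and its multipliers vary smoothly and remain regular, with the same active set.

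Let $R=AB$, where $A$ is $m\times q$, $B$ is $q\times n$ and $n=p+q$. Consider the following problem in an $m\times n$ matrix $D$ and an $n\times q$ matrix $G$:

$$\text{(KP)}\qquad \text{Minimize } |D|\quad\text{subject to } DG=A,\quad BG=-I,\quad D\ge0 .$$

**Lemma 3** *Let $(D,G)$ be feasible for (KP), and let $S=R+D$ have rank $p$. The equalities of (KP) have independent gradients. Near $(D,G)$, the map $(D,G)\mapsto R+D$ is a diffeomorphism from their solution set onto a neighborhood of $S$ among the matrices of rank at most $p$.*

*Proof:* Both $B$ and $G$ have rank $q$, so the derivative $(\dot D,\dot G)\mapsto(\dot DG+D\dot G,\,B\dot G)$ is onto. Given $BG=-I$, the equation $DG=A$ is equivalent to $SG=0$. A matrix of rank at most $p$ near $S$ has rank exactly $p$. Its kernel varies smoothly and has a unique basis $G$ with $BG=-I$. This gives the inverse map. $\diamond$

Thus (KP) is (TPP) in other local coordinates, and strict local minimality and regularity pass between them. We write the Lagrangian of (KP) as

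$$|D|-\langle F,DG-A\rangle+\langle M,BG+I\rangle-\langle\Lambda,D\rangle .$$

Let $f_i$ and $g_j$ be the rows of $F$ and $G$, regarded as vectors in $\mathbb R^q$. Stationarity in $D$ gives $\Lambda=\mathbf 1\mathbf 1^T-FG^T$. The KKT conditions with strict complementarity are therefore

$$f_i\cdot g_j=1\ \text{ if } d_{ij}>0,\qquad f_i\cdot g_j<1\ \text{ if } d_{ij}=0, \tag{4.1}$$

$$D^TF=B^TM. \tag{4.2}$$

The second-order condition requires $-\langle F,\dot D\dot G\rangle>0$ for every nonzero direction with

$$\operatorname{supp}\dot D\subseteq\operatorname{supp}D,\qquad \dot DG+D\dot G=0,\qquad B\dot G=0. \tag{4.3}$$

The next lemma supplies the wasteful design. Its part (c) provides a place to attach new rows and columns without violating (4.1).

**Lemma 4** *Let $q\ge2$ and $0<\varepsilon<1$. There are nonnegative rank-$q$ matrices $A_0$ and $B_0$, of sizes $(q+1)\times q$ and $q\times(q+1)$ and without zero rows or columns, for which (KP) has a regular point $(D_0,G_0)$ with multipliers $(F_0,M_0)$ such that:*

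*(a) $A_0B_0+D_0$ is a positive rank-one matrix of sum $1$, and $|A_0B_0|<1/(q-\varepsilon)$;*

*(b) $M_0$ is invertible;*

*(c) some $f,g\in\mathbb R^q$ satisfy*

$$g>0,\qquad M_0^{-T}f>0,\qquad f\cdot g=1,\qquad F_0g<\mathbf 1,\qquad G_0f<\mathbf 1 .$$

*Proof:* For $0<h\le1/4$, define the block diagonal matrices

$$U=\begin{bmatrix}1&0\\ \frac1{1+h}&\frac1{1+h}\\ h&1-h^2\end{bmatrix}\oplus I_{q-2},\qquad V=\begin{bmatrix}1&h&0\\ h&1&\frac1{1-h^2}\end{bmatrix}\oplus I_{q-2}.$$

Their product is

$$UV=\begin{bmatrix}1&h&0\\ 1&1&\frac{1}{(1+h)(1-h^2)}\\ 2h-h^3&1&1\end{bmatrix}\oplus I_{q-2}.$$

All entries of $UV$ are at most one. Equality holds exactly on the set $T$ consisting of the diagonal and the cells $(2,1)$ and $(3,2)$. As a bipartite graph on rows and columns, $T$ is a forest.

The equation $Ub=\mathbf 1$ has no solution: its first two rows force $(b_1,b_2)=(1,h)$, which violates the third. Likewise $V^Ta=\mathbf 1$ has none. Hence $[\mathbf 1,U]$ and $[\mathbf 1,V^T]$ are invertible, and so is

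$$\mathbf 1\mathbf 1^T-UV=[\mathbf 1,-U]\,[\mathbf 1,V^T]^T. \tag{4.4}$$

For a small $\eta>0$, put

$$b=\left(1,\tfrac h2,\tfrac12,\dots,\tfrac12\right)^T,\qquad a=\left(\tfrac1{1+h}+h,\ \tfrac1{1+h}+1-h^2,\ 2-\eta,\dots,2-\eta\right)^T,$$

and let $\xi=Ub$ and $\zeta=V^Ta$. Then $\xi_1=1$ and $\xi_i<1$ for $i\ge2$. Also $\zeta_2=2$, $\zeta_j=2-\eta$ for $j\ge4$, and $\zeta_1,\zeta_3<2-\eta$ once $\eta$ is small.

Let $\pi$ be the probability distribution on $T$ proportional to the following weights.

| Cell | $(1,1)$ | $(2,1)$ | $(2,2)$ | $(3,2)$ | $(3,3)$ | $(j,j),\ j\ge4$ |
|---|---|---|---|---|---|---|
| Weight | $1$ | $\dfrac{\eta^2}{2-\eta-\zeta_1}$ | $\eta$ | $1$ | $\dfrac{\eta}{2-\eta-\zeta_3}$ | $1$ |

These weights give

$$\mathbb E_\pi[\zeta_j\mid i]=2-\eta\quad(i\ge2),\qquad \mathbb E_\pi[\zeta_j\mid i=1]=\zeta_1<2-\eta. \tag{4.5}$$

With $\mu$ and $\nu$ the marginals of $\pi$, define

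$$A_0=\operatorname{diag}(\mu)U,\qquad B_0=V\operatorname{diag}(\nu),\qquad D_0=\mu\nu^T-A_0B_0 .$$

Then $D_0\ge0$, with zeros exactly on $T$. Since $[\mathbf 1,V^T]$ is invertible, there is a unique $G_0$ with $\nu^TG_0=0$ and $B_0G_0=-I$. The pair $(D_0,G_0)$ is feasible for (KP).

As $\eta\to0$, the value $|A_0B_0|=\mu^TUV\nu$ tends to $(q+3h-h^3)/q^2$. Part (a) follows by taking first $h$ and then $\eta$ small. The rest of the lemma is contained in Claims 1 and 2.

**Claim 1** *The point $(D_0,G_0)$ is regular, with $\lambda_{ij}=\pi_{ij}/(\mu_i\nu_j)$, and $M_0$ is invertible.*

*Proof:* By Lemma 3 with $p=1$, we may use the coordinates $s_{ij}=\mu_i\nu_j\exp(u_i+v_j)$, where $u_1=0$. The active gradients are independent because $T$ is a forest. The stated multipliers are positive on $T$. Up to a constant, the Lagrangian is

$$\sum_{ij}(\mu_i\nu_j-\pi_{ij})\exp(u_i+v_j).$$

It is stationary at zero, since $\pi$ has marginals $\mu$ and $\nu$. On directions with $u_i+v_j=0$ on $T$, its Hessian is $\sum_{ij}\mu_i\nu_j(u_i+v_j)^2$, which is positive definite. This proves regularity.

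The matrix $\Lambda$ is triangular and invertible, so $F_0G_0^T=\mathbf 1\mathbf 1^T-\Lambda$ has rank at least $q$. By (4.4), $D_0$ is invertible. Thus $B_0^TM_0=D_0^TF_0$ has rank $q$, and $M_0$ is invertible. $\diamond$

**Claim 2** *Part (c) holds.*

*Proof:* Let $W=\mathbf 1\mathbf 1^T-\Lambda=F_0G_0^T$. From $B_0G_0=-I$ we obtain $F_0=-WB_0^T$. Multiplying (4.2) by $G_0^T$ gives $M_0=-A_0^TF_0$. Consequently,

$$
\begin{aligned}
(F_0a)_i&=\mathbb E_\pi[\zeta_j\mid i]-\mathbb E_\pi\zeta_j,\\
(G_0M_0^Tb)_j&=\mathbb E_\pi[\xi_i\mid j]-\mathbb E_\pi\xi_i,\\
b^TM_0a&=-\operatorname{Cov}_\pi(\xi_i,\zeta_j).
\end{aligned}\tag{4.6}
$$

Let $\gamma=\max_j\mathbb E_\pi[\xi_i\mid j]$. Every column of $\pi$ has mass outside row 1, so $\gamma<1$. Consider

$$\psi(s)=\mathbb E_\pi\big[(\gamma+s-\xi_i)(2-\eta+s-\zeta_j)\big].$$

By (4.5), $\psi(0)=\pi_{11}(\gamma-1)(2-\eta-\zeta_1)<0$. Since $\psi(s)\to\infty$, it has a root $s>0$. For this root, put

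$$\alpha=\gamma+s-\mathbb E_\pi\xi_i>0,\qquad \beta=2-\eta+s-\mathbb E_\pi\zeta_j>0 .$$

The equation $\psi(s)=0$ says that $\alpha\beta=-\operatorname{Cov}_\pi(\xi_i,\zeta_j)$. By (4.5) and (4.6), the vectors $g=a/\beta$ and $f=M_0^Tb/\alpha$ satisfy (c). This proves the claim and the lemma. $\diamond$

We now attach $p-1$ columns to this base. Of these, $N=\lfloor p/2\rfloor-1$ are called *switches*, and the other $p-1-N\ge N+1$ are called *anchors*. Each switch will have two stable positions. The steps of the construction are as follows.

(0) *Plane.* Choose $g'$ and $f'$ with $f\cdot g'=f'\cdot g=0$ and $f'\cdot g'=1$. Put

$$g(\phi)=g\cos\phi+g'\sin\phi,\qquad f(\phi)=f\cos\phi+f'\sin\phi,$$

so that $f(\phi)\cdot g(\phi')=\cos(\phi-\phi')$. Let $\mathcal F=\operatorname{span}(f,f')$.

(1) *Anchors.* Give the anchors distinct small angles $\phi_k$. Put $\hat g_k=g(\phi_k)$ and $\ell_k=f(\phi_k)$.

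(2) *Switches.* Assign the switches to distinct gaps between consecutive anchors. Fix a small $\kappa>0$ and put $\rho=1/(1-2\kappa)$. For a switch $k$ between the anchor vectors $g_-$ and $g_+$, let $[c_1,c_2]$ denote the member of $\mathcal F$ whose inner products with $g_-$ and $g_+$ are $c_1$ and $c_2$. Define

$$g_k^{(1)}=\tfrac\rho3(2g_-+g_+),\qquad g_k^{(2)}=\tfrac\rho3(g_-+2g_+),\qquad \ell_k=\tfrac32(1-2\kappa)[1,1].$$

(3) *Demands.* For a small $t>0$, let $t_k=t$ for an anchor and $t_k=t^2$ for a switch. Append the columns $t_kb_k$ to $B_0$, where $b_k=M_0^{-T}\ell_k$. Append to $A_0$ the row $t\hat g_k^T$ for each anchor and the two rows $t^2(g_k^{(1)})^T$, $t^2(g_k^{(2)})^T$ for each switch. Call the resulting matrices $A$ and $B$, and put $R=AB$.

**Theorem 2** *Let $p,q\ge2$ and $0<\varepsilon<1$, and put $N=\lfloor p/2\rfloor-1$. There is a demand matrix $R$ of rank $q$, with $p+q+N$ rows and $p+q$ columns, that $q$ modules meet exactly and whose $p$-module problem has at least $2^N$ traps of cost greater than $(q-\varepsilon)|R|$.*

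*Proof:* We choose the angles, then $\kappa$, and then $t$ sufficiently small.

A *setting* selects $\hat g_k\in\{g_k^{(1)},g_k^{(2)}\}$ for every switch. The matrix $R$ does not depend on the setting. There are finitely many settings, so it suffices to treat one. We call the row $t_k\hat g_k^T$ of $A$ the *own row* of column $k$, and the other row of a switch its *spare row*.

We first specify the limits $\hat f_i$ of the multipliers of the new rows. The own row of anchor $k$ receives $f(\phi_k)$. For a switch with $\hat g_k=g_k^{(1)}$, we have

$$g_k^{(2)}=\tfrac12\hat g_k+\tfrac\rho2 g_+, \tag{4.7}$$

and we put

$$\hat f_{\rm own}=[1-\tfrac32\kappa,\ 1-3\kappa],\qquad \hat f_{\rm spare}=[1-3\kappa,\ 1]. \tag{4.8}$$

Both have inner product one with $\hat g_k$, and $\hat f_{\rm own}+\frac12\hat f_{\rm spare}=\ell_k$. The case $\hat g_k=g_k^{(2)}$ is symmetric. We say that an own row *uses* its column, and that a spare row uses the two columns on the right of (4.7).

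For new rows $i$ and new columns $k$, we then have

$$\hat f_i\cdot\hat g_k=1\ \text{ if } i \text{ uses } k,\qquad \hat f_i\cdot\hat g_k<1\ \text{ otherwise}. \tag{4.9}$$

For the rows of a switch, paired with that switch or its two anchors, this follows from (4.8). For the remaining pairs, let $\kappa\to0$. Each switch vector tends to an interior point of the chord joining its anchors, and its two multipliers tend to $[1,1]$. The anchors lie on a short arc of the ellipse $g(\phi)$. Hence $[1,1]$ takes values below one at all other anchors and at interior points of all other chords. Similarly, $f(\phi_k)$ takes values below one at all other anchors and at interior points of all chords. This proves (4.9) for small $\kappa$.

When the angles and $\kappa$ are small, every $\hat g_k$ is close to $g$, every $\hat f_i$ is close to $f$, and every $\ell_k$ is close to $f$ or $\frac32f$. Lemma 4(c) therefore gives

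$$\hat g_k>0,\qquad b_k>0,\qquad F_0\hat g_k<\mathbf 1,\qquad G_0\hat f_i<\mathbf 1. \tag{4.10}$$

In particular, $A$ and $B$ are nonnegative and have rank $q$. Thus $R$ has rank $q$ and is met exactly by $q$ modules. Claims 3 to 5 produce a trap for the setting.

**Claim 3** *For small $t>0$, Problem (KP) has a feasible point satisfying (4.1) and (4.2), in which a new row has $d_{ik}>0$ exactly in the columns that it uses.*

*Proof:* Replace the constraint $B_0G_0=-I$ of the base problem by $B_0G_0=-I-H$. By regularity, the perturbed problem has a regular point $(D_0(H),G_0(H))$ with multipliers $(F_0(H),M(H))$, all smooth near $H=0$.

For the new columns, take $g_k=\tau_k\hat g_k$, with $\tau_k$ near one still to be determined. Put

$$H=\sum_k t_k\tau_k\,b_k\hat g_k^T .$$

Give the own row of $k$ the entry $d_{ik}=t_k/\tau_k$. Give a spare row that uses switch $k$ and anchor $l$ the entries $d_{ik}=t^2/(2\tau_k)$ and $d_{il}=t^2\rho/(2\tau_l)$. Let $D_1$ be the matrix with these nonzero entries, and let $G_1$ have the rows $g_k$. By (4.7),

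$$D=\begin{bmatrix}D_0(H)&0\\0&D_1\end{bmatrix},\qquad G=\begin{bmatrix}G_0(H)\\ G_1\end{bmatrix}$$

is feasible for (KP).

Column $k$ of $D_1$ has sum $t_km_k(t)/\tau_k$. Here $m_k(t)=3/2$ for a switch, while for an anchor $m_k(t)$ is affine with $m_k(0)=1$. We determine $\tau$ from the equations

$$\tau_k^2\,b_k^TM(H)\hat g_k=m_k(t). \tag{4.11}$$

At $t=0$ we have $H=0$ and $b_k^TM_0\hat g_k=\ell_k\cdot\hat g_k=m_k(0)$. Thus $\tau=\mathbf 1$ solves (4.11), with Jacobian $\operatorname{diag}(2m_k(0))$. The implicit function theorem gives a solution $\tau(t)\to\mathbf 1$.

Use the multipliers $M(H)$ and $F_0(H)$. For a spare row, let $f_i\in\mathcal F$ have inner product one with the two vectors $g_k$ that it uses. For the own row of $k$, define its multiplier by

$$\sum_i d_{ik}f_i=t_kM(H)^Tb_k. \tag{4.12}$$

Then (4.2) holds. Taking the inner product of (4.12) with $g_k$ and using (4.11) gives $\sum_id_{ik}\,f_i\cdot g_k=\sum_id_{ik}$. Hence $f_i\cdot g_k=1$ for the own row as well.

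As $t\to0$, we have $f_i\to\hat f_i$ for the spare rows. Dividing (4.12) by $t_k$ shows the same for the own rows. The strict inequalities in (4.1) now follow from (4.9), (4.10) and the regularity of the base. $\diamond$

**Claim 4** *For small $t>0$, this point satisfies the second-order condition.*

*Proof:* Take a direction satisfying (4.3). The equation of the own row of $k$ forces $\dot g_k=\delta_kg_k$ for some scalar $\delta_k$. The vectors used by any new row are independent, so $\dot d_{ik}=-\delta_kd_{ik}$ in every new row. By (4.1), the contribution of these rows to $-\langle F,\dot D\dot G\rangle$ is

$$\sum_{i,k}d_{ik}\delta_k^2\ \ge\ \tfrac12\sum_kt_k\delta_k^2 .$$

A quadratic form that is positive definite on the kernel of a linear map becomes positive definite everywhere when a large multiple of the squared norm of that map is added [5]. We apply this to the base. There are constants $c,C>0$ such that

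$$-\langle F_0,\dot D_0\dot G_0\rangle+C\|\dot D_0G_0+D_0\dot G_0\|^2+C\|B_0\dot G_0\|^2\ \ge\ c\,\|(\dot D_0,\dot G_0)\|^2$$

whenever $\operatorname{supp}\dot D_0\subseteq\operatorname{supp}D_0$. After reducing $c$, this remains true with $D_0(H)$, $G_0(H)$ and $F_0(H)$ for all small $H$.

For our direction, the first penalty term is zero, and $B_0\dot G_0=-\sum_kt_k\delta_kb_kg_k^T$. Thus, for a constant $C'$ independent of $t$,

$$-\langle F,\dot D\dot G\rangle\ \ge\ c\,\|(\dot D_0,\dot G_0)\|^2+\sum_k\left(\tfrac12t_k-C't_k^2\right)\delta_k^2 .$$

For small $t$, this is positive unless the direction is zero. $\diamond$

**Claim 5** *For small $t>0$, the matrix $S=R+D$ has rank $p$ and a positive factorization with $p$ modules.*

*Proof:* Write $B=[B_0,B_1]$, so that $H=B_1G_1$, and let $\tilde A=A_0(I+H)^{-1}$. The matrix $\tilde AB_0+D_0(H)$ has $q+1$ columns and annihilates $G_0(H)$, so its rank is at most one. It is close to the positive matrix in Lemma 4(a), and hence equals $uv^T$ with $u,v>0$.

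Put $Y_1=G_1B+[0,I]$, which is positive. Direct multiplication gives $S=XY$ with

$$X=\begin{bmatrix}u&\tilde AB_1\\0&D_1\end{bmatrix},\qquad Y=\begin{bmatrix}[v^T,\,0]\\ Y_1\end{bmatrix}.$$

Since $A_0b_k>0$, we have $\tilde AB_1>0$ for small $t$. The own rows show that $X$ has rank $p$. So does $Y$, because $I+G_1B_1$ is invertible for small $t$. Hence $S$ has rank $p$.

Add a small multiple of the second row of $Y$ to the first, and subtract the same multiple of the first column of $X$ from the second. The product is unchanged, and now $X\ge0$ and $Y>0$. Finally, for small $\delta>0$, the factors $X(I+\delta\mathbf 1\mathbf 1^T)$ and $(I+\delta\mathbf 1\mathbf 1^T)^{-1}Y$ are both positive. $\diamond$

By Claims 3 to 5 and Lemma 3, $S$ is a trap. Different settings give different supports of $S-R$, so there are at least $2^N$ traps. As $t\to0$, we have $|S|\to1$ and $|R|\to|A_0B_0|<1/(q-\varepsilon)$. This proves Theorem 2. $\diamond$

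**Theorem 3** *Let $p,q\ge2$. Over all demand matrices of rank at most $q$, the supremum of $|S|/z_p$ over the KKT points of (TP) is exactly $\min(p,q)$. The supremum over traps is the same.*

*Proof:* The upper bound is Theorem 1. For the lower bound, apply Theorem 2 with $\min(p,q)$ in place of $q$. The resulting matrix has $z_p=|R|$. $\diamond$

## 5. Numerical Example

We return to the example of the introduction, with $p=2$. Its demand matrix is the one on which, as reported in [15], the heuristic of Shaftel and Thompson [13] misses the optimum:

$$R=\begin{bmatrix}1&2&3\\2&3&4\\3&4&5\end{bmatrix},\qquad S=\begin{bmatrix}5/3&2\\2&3\\3&4\end{bmatrix}\begin{bmatrix}1&0&1\\0&1&2/3\end{bmatrix}=R+\operatorname{diag}\left(\tfrac23,0,\tfrac23\right).$$

The rank constraint is $\det(R+D)=0$. The cofactor matrix of $S$ is $vv^T/9$ with $v=(3,2,-3)^T$. Hence the Lagrangian $|D|-\det(R+D)-\langle\Lambda,D\rangle$ is stationary for

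$$\Lambda=\mathbf 1\mathbf 1^T-\tfrac19vv^T=\begin{bmatrix}0&1/3&2\\1/3&5/9&5/3\\2&5/3&0\end{bmatrix}.$$

All seven binding cells have positive multipliers. The only directions left to test are $\operatorname{diag}(\delta,0,-\delta)$. Since

$$\det\big(R+\operatorname{diag}(d_1,0,d_3)\big)=3d_1d_3-d_1-d_3,$$

the Lagrangian increases by $3\delta^2$ along them. Thus $S$ is a strict local minimum, of cost $85/3\approx28.33$, while the optimum is 27.

The best single module supplies $uu^T/48$ with $u=(9,12,16)^T$. To verify this, apply Lemma 1 with $\pi_{13}=\pi_{31}=9/37$, $\pi_{23}=\pi_{32}=7/37$ and $\pi_{22}=5/37$. By Theorem 1, no KKT point for this matrix, with any number of modules, costs more than $37^2/48\approx28.52$.

## 6. Conclusion

We have determined the worst-case cost of stopping at a KKT point of the continuous MMD problem. For $p$ modules and demands of rank at most $q$, the supremum of the cost ratio is $\min(p,q)$. Second-order tests and additional modules do not improve it. An enumeration of KKT points can meet exponentially many poor designs even when the demand matrix has rank two.

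Our construction uses demands of very different sizes, and it does not estimate how often a method started at random reaches a trap. Natural next questions are the worst ratio for demands of comparable size, and the increase in cost that must be accepted in order to leave a trap.

## 7. Appendix 1, Discussion of the inequalities for the zero variables

System (3.11)-(3.14) of [15] consists of (2.1), (2.2) and $\Lambda\ge0$, without (2.3). We call a feasible design satisfying this system a *weak KKT point*. This is the stationarity condition for a method that never changes a zero entry of $X$ or $Y$. Theorem 1 fails for such points by a factor of about $p/4$.

**Theorem 4** *For $p\ge2$ and $q\ge 1$, let $\omega(p,q)$ be the supremum of $|XY|/z_p$ over all demand matrices of rank at most $q$ and their weak KKT points. Then*

$$\frac p4\ \le\ \frac{\omega(p,q)}{\min(p,q)}\ \le\ \frac p4\,\exp\left(4p^{-1/6}+\frac7{\log p}\right).$$

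*Proof:* We begin with the lower bound. Let $q'=\min(p,q)$, $\alpha=\lfloor(p+1)/2\rfloor$ and $\beta=p+1-\alpha$. Index the rows by pairs $(c,P)$ and the columns by pairs $(c',Q)$. Here $c,c'\in\{1,\dots,q'\}$, and $P,Q\subseteq\{1,\dots,p\}$ have $\alpha$ and $\beta$ elements. Let the demand be one if $c=c'$ and zero otherwise. Then $R$ has rank $q'$ and $z_p=|R|$.

Let $x_{(c,P),k}$ and $y_{k,(c',Q)}$ be the indicators of $k\in P$ and $k\in Q$. The supply in a cell is the size of $P\cap Q$, which is at least one. On the cells where $c=c'$ and $P\cap Q$ is a single element, set the multiplier equal to

$$\lambda=q'\binom{p-1}{\alpha-1}=q'\binom{p-1}{\beta-1},$$

and set it to zero elsewhere. For $k\in P$, exactly one such cell in row $(c,P)$ has $k\in Q$, while row $k$ of $Y$ has sum $\lambda$. This proves the first half of (2.2), and the second is symmetric. The average supply is $\alpha\beta/p\ge p/4$ and the average demand is $1/q'$, which gives the lower bound.

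For the upper bound, we keep the notation of Theorem 1. Inequality (3.1) did not use (2.3), and Lemma 2 gives $z_1\le q'z_p$. It therefore suffices to prove

$$-\mathbb E\log\sigma_{ij}\ \le\ \log(p/4)+4p^{-1/6}+7/\log p. \tag{7.1}$$

Let $x_k$ be column $k$ of $X$ and $y_k$ be row $k$ of $Y$, and discard any module for which one of them is zero. Put

$$\theta_k=\frac{|x_k||y_k|}{w},\qquad u_{ik}=\frac{x_{ik}}{|x_k|\mu_i},\qquad v_{kj}=\frac{y_{kj}}{|y_k|\nu_j}.$$

Then $\sum_k\theta_k=1$ and $\sigma_{ij}=\sum_k\theta_ku_{ik}v_{kj}$.

Draw $(i,j,k)$ with probability $\lambda_{ij}x_{ik}y_{kj}/w$. The pair $(i,j)$ has law $\pi$. By (2.2), the pairs $(i,k)$ and $(j,k)$ have laws $\mu_i\theta_ku_{ik}$ and $\nu_j\theta_kv_{kj}$. Hence

$$\sigma_{ij}\ge\theta_ku_{ik}v_{kj},\qquad \mathbb E\frac1{p\theta_k}\le1,\qquad \mathbb E\frac1{u_{ik}}\le1,\qquad \mathbb E\frac1{v_{kj}}\le1. \tag{7.2}$$

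Let $Z=\log(p\sigma_{ij})$. If $\mathbb EZ\ge\log4$, then (7.1) holds, so assume otherwise. From (7.2) and $\log s\le s/e$, the negative part of $Z$ has mean at most $3/e$. Its positive part therefore has mean less than $\log4+3/e<5/2$. With $\tau=p^{-1/6}$, Markov's inequality gives

$$\Pr(\sigma_{ij}>\tau^3)=\Pr\left(Z>\tfrac12\log p\right)\le 5/\log p. \tag{7.3}$$

Define

$$\bar u_i=\sum_k\theta_k\frac{u_{ik}}{u_{ik}+\tau},\qquad \bar v_j=\sum_k\theta_k\frac{v_{kj}}{v_{kj}+\tau}.$$

Both lie in $(0,1)$, and $\bar u_i=\mathbb E[1/(u_{ik}+\tau)\mid i]$. Jensen's inequality and (7.2) give

$$-\mathbb E\log u_{ik}=\mathbb E\log\frac1{u_{ik}+\tau}+\mathbb E\log\left(1+\frac\tau{u_{ik}}\right)\le\mathbb E\log\bar u_i+\tau .$$

The same argument applies to $v_{kj}$, and $-\mathbb E\log\theta_k\le\log p$. Therefore

$$-\mathbb E\log\sigma_{ij}\ \le\ \log p+2\tau+\mathbb E\log(\bar u_i\bar v_j). \tag{7.4}$$

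Since $s+s'\le1+ss'$ for $s,s'\in[0,1]$, we have $\bar u_i+\bar v_j\le1+\sigma_{ij}/\tau^2$. When $\sigma_{ij}\le\tau^3$, it follows that $\bar u_i\bar v_j\le(1+\tau)^2/4$. In all cases $\bar u_i\bar v_j\le1$. By (7.3),

$$\mathbb E\log(\bar u_i\bar v_j)\ \le\ 2\tau-\log4+\frac{5\log4}{\log p}.$$

Substituting in (7.4) and using $5\log4<7$ proves (7.1). $\diamond$
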